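# An obstruction to local approximation by trained Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised learning, a model is fitted to labeled points, and one would like its accuracy in a region to depend only on the target function in that region. Mhaskar, Cloninger and Cheng proved such local estimates for a witness function built from Hermite polynomials. They noted that this function can be implemented as a Gaussian network of fixed width, and remarked without proof that training such a network will not achieve the same. We prove a sharp form of this remark. It holds for any bounded set of data points that fills some cube, and for any rule, linear or not, that minimizes the penalized error stably and up to a constant factor. Let $h$ be the width and $\lambda$ the penalty. If $h^2\log(1/\lambda)$ is large, a change of the labels in one place can move the trained network, a fixed distance away, by an amount of the same order. If it is small, ridge regression is exponentially local. In particular, at fixed width, the best worst-case error of a trained network on regions where the target is smooth is the minimax rate for the roughest part of the target. The main tool is a sum rule that prevents the eigenvalues of a Gaussian Gram matrix from clustering.

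## 1 Introduction

Many problems in machine learning ask for an unknown function $F$, given noisy values $y_j$ at points $x_1,\dots,x_M\in\mathbb R^q$. When the labels tell two populations apart, an estimator of $F$ serves as a **witness function**: its bumps are read as places where the populations differ. This reading requires the estimator to be **local**. A feature of $F$ in one region must not produce a bump in another.

Mhaskar, Cloninger and Cheng [1] constructed a witness function from a localized Hermite kernel, and bounded its error near a point in terms of the smoothness of the target near that point. In their Remark 4.1 they interpret the kernel as a Gaussian network of fixed width. They also assert, without proof, that their results cannot be recovered by fitting such a network in the usual way. The assertion concerns some of the most widely used methods of the field, including kernel ridge regression, Gaussian process regression and gradient descent with the Gaussian kernel.

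The existing theory does not decide the matter. Globally, training works: Lin and Reimherr [2] show that spectral algorithms with a fixed Gaussian kernel attain minimax rates on Sobolev classes, and Dommel and Lakshmanan [3] obtain polynomial uniform rates. On the negative side, Karvonen and Oates [4] show that observations in a subregion shrink the conditional variance everywhere. For uniform data on all of $\mathbb R^q$, Sollich and Williams [5] approximate the equivalent kernel by a sharp Fourier cutoff, and such cutoffs are classically known to localize poorly [6]. That approximation uses translation invariance of the data distribution. For general data points the eigenfunctions are unknown, and there is no useful formula for the equivalent kernel.

In this paper we assume only that the points are bounded and fill some cube at the resolution of the network. Our results are as follows.

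1. If $h^2\log(1/\lambda)$ exceeds a constant, no training rule is local (Theorem 3.1).
2. For the standard linear rules, the fraction of the energy of the equivalent kernel beyond distance $r$ has exact order $1/(mr)$, where $1/m$ is the resolution. No linear training rule has a tail of smaller order (Theorem 3.2).
3. The threshold has the right order. For every set of points, the influence of a label in ridge regression decays exponentially on the scale $h\sqrt{\log(1/\lambda)}$ (Theorem 3.3).
4. Suppose the target has smoothness $\beta$ where the error is measured and smoothness $\gamma<\beta$ elsewhere. Then the optimal rate for trained networks of fixed width is $M^{-\gamma/(2\gamma+q)}$, while the Hermite construction attains $M^{-\beta/(2\beta+q)}$. We also determine, up to a logarithm, how the rate improves as the width shrinks (Theorem 3.4).

The technical novelty is Theorem 5.1. It shows that, for all these point sets, the eigenfunctions of the Gaussian kernel fall into groups no larger than the groups of orthogonal polynomials of a given degree. Such a grouping is known when the points are fixed and the width tends to infinity [7]. Our proof uses a commutator sum rule, in the spirit of Harrell and Stubbe's work on Schrödinger operators [8]. Estimates of the type in item 2 are familiar for Fourier projections [9] and for orthogonal polynomials on a cube [10]. For concentration on the diagonal under general measures, see [11]. Item 3 uses the conjugation method of Combes and Thomas [12].

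Section 2 fixes the notation, and Section 3 states the theorems. Section 4 lists algorithms to which they apply. The proofs are in Section 5.

## 2 Background and notation

### 2.1 Gaussian networks

Let $q\ge1$, $0<h\le1$, $k(x,z)=k_z(x)=\exp(-|x-z|^2/(2h^2))$ and $\omega=k_0$. The Gaussian networks of width $h$ are the linear combinations of the $k_z$. Their completion under $\langle k_x,k_z\rangle_{\mathcal H}=k(x,z)$ is the reproducing kernel Hilbert space $\mathcal H$. With the unitary Fourier transform,

$$\|g\|_{\mathcal H}^2=(2\pi h^2)^{-q/2}\int|\hat g(\zeta)|^2e^{h^2|\zeta|^2/2}\,d\zeta. \tag{2.1}$$

The functions $e_\alpha(x)=\omega(x)(x/h)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb Z_+^q$, form an orthonormal basis of $\mathcal H$ [13]. We write $\Pi_n=\operatorname{span}\{e_\alpha:|\alpha|\le n\}$.

Let $\Phi_n$ be the Hermite kernel of [1], and let $\sigma_nG=\int\Phi_n(\cdot,z)G(z)\,dz$. Then $\Phi_n(\cdot/h,z)\in\Pi_{n^2}\subset\mathcal H$. For every $s>q$, and for $G\in C^\beta$ supported in a fixed compact set, one has (see [1, Section 2] and [14])

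$$|\Phi_n(x,z)|\le C_sn^q(1+n|x-z|)^{-s},\qquad \|G-\sigma_nG\|_\infty\le Cn^{-\beta}\|G\|_{C^\beta}. \tag{2.2}$$

### 2.2 Designs

A **design** is a probability measure $\nu$ on the closed Euclidean unit ball $\mathbb B$, for example the empirical measure of the $x_j$. By scaling, this covers any bounded data and any fixed width.

Cubes have sides parallel to the axes, and $aA$ is the concentric dilate of the cube $A$. We fix a cube $Q\subset\mathbb B$ and numbers $b\ge1$, $\kappa\ge8$. A design is **$\delta$-spread** if

$$b^{-1}|I|\le\nu(I)\le b|I|$$

for every open or closed cube $I\subset Q$ of side at least $\delta$. Nothing is assumed outside $Q$.

We write $\|\cdot\|_{\nu,A}$ for the norm of $L^2(\nu|_A)$ and $\|\cdot\|_{p,A}$ for the Lebesgue $L^p(A)$ norm, omitting $A$ when it is the whole space.

Let $Ty=\int k_z\,y(z)\,d\nu(z)$. Let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $T$, with eigenfunctions $\phi_j\in\mathcal H$ that are orthonormal in $L^2(\nu)$. The functions $u_j=\sqrt{t_j}\,\phi_j$ are then orthonormal in $\mathcal H$.

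### 2.3 Training

For a penalty $\lambda>0$, labels $y\in L^2(\nu)$ and $g\in\mathcal H$, put

$$J(y,g)=\|y-g\|_\nu+\sqrt\lambda\,\|g\|_{\mathcal H}.$$

**Definition 2.1.** A map $\mathcal A:L^2(\nu)\to\mathcal H$ is a **training rule** if

$$J(y-y',\,\mathcal Ay-\mathcal Ay')\le\kappa\,J(y-y',g)\qquad\text{for all }y,y'\in L^2(\nu),\ g\in\mathcal H. \tag{2.3}$$

It is a **spectral rule** if $\mathcal Ay=\sum_j\varphi(t_j)\langle y,\phi_j\rangle_\nu\phi_j$, where

$$0\le\varphi\le1,\qquad\varphi(t)\le\kappa t/\lambda,\qquad 1-\varphi(t)\le\kappa\lambda/t.$$

For a linear map, (2.3) says exactly that $\mathcal Ay$ minimizes the penalized error up to the factor $\kappa$. Ridge regression is the spectral rule with $\varphi(t)=t/(t+\lambda)$.

For $\lambda<1$, the **effective degree** $m$ and the number $\rho>1$ are defined by

$$\rho=mh^2,\qquad\lambda=\rho^{-m}.$$

Thus $h^2\log(1/\lambda)=\rho\log\rho$ and $m\ge\rho$. At fixed width, $m\sim\log(1/\lambda)/\log\log(1/\lambda)$.

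**Constant convention.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on $q,Q,b,\kappa$ and on orders of smoothness or differentiation. Unless stated otherwise, they do not depend on $\nu,h,\lambda,M$ or the rule.

## 3 Locality of trained networks

The first two theorems assume that

$$h^2\log(1/\lambda)\ge C_0\quad\text{and}\quad\nu\text{ is }(c_0/m)\text{-spread}. \tag{3.1}$$

**Theorem 3.1.** *There are constants $C_0,c_0$ and cubes $A_1,\dots,A_N$ with $2A_i\subset Q/2$, depending only on $q,Q,b,\kappa$, such that (3.1) implies the following.*

*(a) There are smooth functions $F_1,\dots,F_N$ supported in $Q/2$, with*

$$F_i=0\text{ on }2A_i,\qquad\|\partial^\alpha F_i\|_2\le Cm^{|\alpha|}\quad(\alpha\in\mathbb Z_+^q),$$

*such that every training rule $\mathcal A$ and all labels $y$ satisfy*

$$\sum_{i=1}^N\|\mathcal A(y+F_i)-\mathcal Ay\|_{2,A_i}^2\ge c. \tag{3.2}$$

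*(b) For a given spectral rule, the $F_i$ can be chosen with $\|\partial^\alpha F_i\|_\infty\le Cm^{|\alpha|}$.*

**Remark 3.1.** The effect in (3.2) has the same order as the perturbation itself, although the two are separated by about $m$ resolution lengths. For the Hermite kernel with the same resolution, (2.2) makes the effect smaller than any power of $1/m$. At fixed width, the first condition in (3.1) holds for all small $\lambda$.

A linear training rule has an equivalent kernel $S$, defined by $\mathcal Ay(x)=\int S(x,z)y(z)\,d\nu(z)$. For an empirical design, the integral below is the sum of the squared entries of the hat matrix over pairs of points at distance at least $r$.

**Theorem 3.2.** *Assume (3.1), and let $1/m\le r\le c$. Every linear training rule satisfies*

$$\iint_{|x-z|\ge r}S(x,z)^2\,d\nu(x)\,d\nu(z)\ge c\,\frac{m^{q-1}}r.$$

*For a spectral rule, this integral is also at most $Cm^{q-1}/r$, and the integral over all pairs lies between $cm^q$ and $Cm^q$.*

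The next theorem shows that the first condition in (3.1) has the right order.

**Theorem 3.3.** *Let $\nu$ be any design, let $0<\lambda\le1$, and let $\mathcal A$ be ridge regression. If a slab of thickness $d>0$ separates a set $A$ from the support of $y$, then*

$$\|\mathcal Ay\|_{\nu,A}\le2\exp\left(-\frac d{h\sqrt{\log(4/\lambda)}}\right)\|y\|_\nu.$$

We turn to the statistical consequences. Let $\nu$ be the empirical measure of distinct points $x_1,\dots,x_M$. Let $y_j=F(x_j)+\epsilon_j$, with independent standard normal errors.

Fix $0<\gamma<\beta$, and let $X$ be the Sobolev space $H^\gamma(\mathbb R^q)$ or the Hölder space $C^\gamma(\mathbb R^q)$. The class $\mathcal F_i$ consists of all $F=F_{\rm s}+F_{\rm r}$ such that $\|F_{\rm s}\|_{C^\beta}\le1$, $\|F_{\rm r}\|_X\le1$, and the rough part $F_{\rm r}$ vanishes on $2A_i$ and outside $Q/2$. We measure the error only where the target is smooth:

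$$\mathcal R(\mathcal A)=\max_i\ \sup_{F\in\mathcal F_i}\left(\mathbb E\|\mathcal Ay-F\|_{2,A_i}^2\right)^{1/2}.$$

**Theorem 3.4.** *Let $M$ be sufficiently large, $m_*=M^{1/(2\gamma+q)}$ and $M^{-1/(2\beta+q)}\le h^2\le1$.*

*(a) Let $X=H^\gamma$ with $\gamma>q/2$, and let $\nu$ be $(c_0/m_*)$-spread. Every training rule, with any $\lambda>0$, satisfies*

$$\mathcal R(\mathcal A)\ge c\min\{h^{2\beta},\,M^{-\gamma/(2\gamma+q)}\}. \tag{3.3}$$

*Ridge regression with a suitable $\lambda$ satisfies*

$$\mathcal R(\mathcal A)\le C\min\{(h^2\log M)^\beta,\,M^{-\gamma/(2\gamma+q)}\}. \tag{3.4}$$

*(b) For spectral rules, the same statements hold with $X=C^\gamma$ and any $\gamma>0$.*

*(c) Let $X=H^\gamma$ with $\gamma>q/2$. Let the $x_j$ be independent samples from a density $f$ on a convex body $\Omega$, where $Q\subset\Omega\subset\mathbb B$ and $2/b\le f\le b/2$ on $\Omega$. Then (3.3) holds for every nonrandom $\lambda$, with the expectation taken over the points as well. On the other hand, for fixed $h$ and $n\asymp M^{1/(2\beta+q)}$, the witness function*

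$$\widehat F(x)=\frac1{Mh^q}\sum_{j=1}^M\frac{y_j}{f(x_j)}\,\Phi_n(x/h,x_j/h)$$

*belongs to $\mathcal H$ and has $\mathcal R\le C(h)M^{-\beta/(2\beta+q)}$.*

**Remark 3.2.** By (c), the space $\mathcal H$ does contain a local estimator, so the loss comes from training. By (3.3), a trained network can reach the rate $M^{-\beta/(2\beta+q)}$ only if its width is at most a constant times the square root of the classical bandwidth $M^{-1/(2\beta+q)}$.

**Remark 3.3.** The penalty is not allowed to depend on the labels. The cube on which the error appears is one of the $A_i$, and we do not claim that it can be prescribed. Losses whose curvature is not bounded below, such as the hinge loss, are not covered.

## 4 Algorithms

The following procedures satisfy (2.3).

**Spectral rules.** The coefficient of $\langle y,\phi_j\rangle_\nu^2$ in $\|y-\mathcal Ay\|_\nu^2+\lambda\|\mathcal Ay\|_{\mathcal H}^2$ is

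$$(1-\varphi(t_j))^2+\lambda\varphi(t_j)^2/t_j\le4\kappa\,\lambda/(t_j+\lambda).$$

For the exact minimizer it is $\lambda/(t_j+\lambda)$. Hence (2.3) holds with the constant $\sqrt{8\kappa}\le\kappa$. Examples are:

- ridge regression, including the Gaussian process posterior mean with noise variance $M\lambda$;
- principal component regression, with $\varphi=1_{(\lambda,\infty)}$;
- $n$ steps of gradient descent, with $\varphi(t)=1-(1-t)^n$ and $\lambda=1/n$.

**Prescribed centers.** Let $\pi$ be the orthogonal projection of $\mathcal H$ onto the span of the Gaussians at given centers. Suppose there are enough centers that $\|g-\pi g\|_\nu\le\sqrt\lambda\|g\|_{\mathcal H}$ for all $g$. Then $J(y,\pi g)\le2J(y,g)$, so ridge regression within this span is a training rule.

**Other losses.** Let $\mathcal Ay$ minimize $\int\ell(y-g)\,d\nu+\frac\lambda2\|g\|_{\mathcal H}^2$, where $a^{-1}\le\ell''\le a$. Subtract the optimality conditions for $y$ and $y'$. This shows that $\mathcal Ay-\mathcal Ay'$ solves a weighted ridge problem with labels $y-y'$ and weights in $[a^{-1},a]$. So this nonlinear rule satisfies (2.3) whenever $\kappa\ge\sqrt2\,a$.

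## 5 Proofs

The idea is as follows. A training rule nearly reproduces the eigenfunctions with eigenvalue well above $\lambda$, and it cannot produce those well below $\lambda$. We find a function $v$ of the first kind and a slowly varying factor $\vartheta$ such that a fixed part of $\vartheta v$ is of the second kind. On each small cube, $\vartheta v$ is almost a constant multiple of $v$. A local rule would therefore have to reproduce $\vartheta v$, which is impossible.

To find $v$, we count. Modulation at frequency $\xi$ carries about $\xi m^{q-1}$ dimensions across the level $\lambda$ (Section 5.3), while only about $m^{q-1}$ eigenvalues lie near that level (Section 5.2).

In Sections 5.1–5.4 we assume (3.1), with $C_0$ large and $c_0$ small. In particular, $\rho$ and $m$ exceed any required constant. We denote the operator, Hilbert–Schmidt and trace norms on $L^2(\nu)$ by $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. A function is identified with its multiplication operator, and a linear rule with its kernel $S$.

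### 5.1 Weighted polynomials and sampling

Let $E$ be the orthogonal projection of $\mathcal H$ onto $\Pi_{8m}$. For $z\in\mathbb C^q$ with $|z|\le2$, the Cauchy–Schwarz inequality gives

$$|g(z)-Eg(z)|^2\le\|g\|_{\mathcal H}^2\,e^{4/h^2}\sum_{n>8m}\frac{(4/h^2)^n}{n!}\le\lambda^6\|g\|_{\mathcal H}^2.$$

By Cauchy's estimates,

$$\|\partial^\alpha(g-Eg)\|_{\infty,\mathbb B}\le C\lambda^3\|g\|_{\mathcal H}. \tag{5.1}$$

For a polynomial $p$ of degree $D$, the sum of the absolute values of the coefficients is at most $C^D\|p\|_{\infty,\mathbb B}$, and at most $C^{D+1}\|p\|_{2,Q/2}$. Both bounds follow by expanding in Legendre polynomials on a cube. Multiplication by $x_i$ sends $e_\alpha$ to $h\sqrt{\alpha_i+1}$ times another basis element. Hence, for $D\le m$,

$$\|p\,Eg\|_{\mathcal H}\le(C\rho)^{D/2}\|p\|_{\infty,\mathbb B}\|g\|_{\mathcal H}. \tag{5.2}$$

We also use the Sobolev–Poincaré inequality on a cube $I$ of side $\ell$:

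$$\ell^q(\operatorname{osc}_IG)^2\le C\sum_{1\le|\alpha|\le q}\ell^{2|\alpha|}\|\partial^\alpha G\|_{2,I}^2. \tag{5.3}$$

**Lemma 5.1.** *Let $A$ be a cube with $A^*=\frac32A\subset Q$. With $c_0$ and the other constants depending also on $A$, every $g\in\mathcal H$ satisfies*

$$\|\partial^\alpha g\|_{2,A}+m^{-q/2}\|\partial^\alpha g\|_{\infty,A}\le Cm^{|\alpha|}\left(\|g\|_{\nu,A^*}+\lambda^3\|g\|_{\mathcal H}\right), \tag{5.4}$$

$$\|g\|_{\nu,A}\le C\left(\|g\|_{2,A^*}+\lambda^3\|g\|_{\mathcal H}\right). \tag{5.5}$$

*Proof.* By (5.1), we may assume that $g\in\Pi_{8m}$. For $z\in A$ and $L\ge1$, put $W_z(x)=\exp(-Lm|x-z|^2/2)$ and $G=gW_z$. After completing the square, $G$ is a combination of Hermite functions of degree at most $8m$ in the variable $(Lm+h^{-2})^{1/2}(x-z')$, where $|z-z'|\le1/L$. The recurrence relations for Hermite functions give

$$\|\partial^\alpha G\|_2\le C(\sqrt L\,m)^{|\alpha|}\|G\|_2,\qquad\||x-z|G\|_2\le CL^{-1/2}\|G\|_2.$$

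Fix $L$ so large that $\|G\|_{2,A^*}^2\ge\frac12\|G\|_2^2$. Divide $A^*$ into cubes of side between $c_0/m$ and $2c_0/m$. By (5.3) and the lower bound on $\nu$,

$$\tfrac12\|G\|_2^2\le2b\|G\|_{\nu,A^*}^2+Cc_0^2\|G\|_2^2.$$

Thus $\|G\|_2\le C\|G\|_{\nu,A^*}$ if $c_0$ is small.

Next, $(\partial_ig)W_z=\partial_iG+Lm(x_i-z_i)G$, and $\partial_ig\in\Pi_{8m+1}$. Iterating, we obtain

$$\|(\partial^\alpha g)W_z\|_2\le Cm^{|\alpha|}\|gW_z\|_{\nu,A^*}.$$

Square this and integrate over $z\in A$. The integral $\int_AW_z(x)^2dz$ is at most $Cm^{-q/2}$ for all $x$, and at least $cm^{-q/2}$ for $x\in A$. This proves the $L^2$ part of (5.4).

The supremum bound follows from (5.3) on cubes of side about $1/m$. The $L^2$ argument also applies with Lebesgue measure in place of $\nu$. Together with (5.3) and the upper bound on $\nu$, it then gives (5.5). $\square$

### 5.2 The spectrum

For real $s$, let

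$$V_s=\operatorname{span}\{\phi_j:t_j>\lambda\rho^{-s}\},$$

and let $P_s$ be the orthogonal projection of $L^2(\nu)$ onto $V_s$. This space plays the part of the polynomials of degree $m+s$. On $\mathcal H$, the map $P_s$ is also the $\mathcal H$-orthogonal projection, and

$$\lambda\|g\|_{\mathcal H}^2\le\rho^s\|g\|_\nu^2\quad(g\in V_s),\qquad\|g-P_sg\|_\nu^2\le\lambda\rho^{-s}\|g\|_{\mathcal H}^2\quad(g\in\mathcal H). \tag{5.6}$$

The numbers $\sqrt{t_j}$ are the singular values of the embedding $\mathcal H\to L^2(\nu)$. By (5.1), this embedding is within $C\lambda^3$, in Hilbert–Schmidt norm, of an operator of rank at most $\dim\Pi_{8m}\le Cm^q$. So the eigenvalues beyond that rank sum to at most $C\lambda^6$, and

$$\dim V_m\le Cm^q,\qquad\sum_{t_j\le\tau}t_j\le C(m^q\tau+\lambda^6). \tag{5.7}$$

**Theorem 5.1.** *Put $w_{jl}=h^{-2}\sum_{i=1}^q\langle x_i\phi_j,\phi_l\rangle_\nu^2$.*

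*(a) For every design and every $\tau>0$,*

$$\sum_{t_j>\tau\ge t_l}\left(\frac{t_j}{t_l}-\frac{t_l}{t_j}\right)w_{jl}\le q\,\#\{j:t_j>\tau\}.$$

*(b) Under (3.1), $\dim V_{s+1}-\dim V_s\le Cm^{q-1}$ for all $|s|\le m/2$.*

*Proof.* (a) Let $a_i^*$ be multiplication by $x_i/h$ in $\mathcal H$, and let $a_i$ be its adjoint. In the basis $e_\alpha$ these are the raising and lowering operators. Therefore

$$a_ik_z=\frac{z_i}hk_z,\qquad\|a_i^*g\|_{\mathcal H}^2=\|a_ig\|_{\mathcal H}^2+\|g\|_{\mathcal H}^2,\qquad\sum_i\|a_ig\|_{\mathcal H}^2=\sum_\alpha|\alpha|\langle g,e_\alpha\rangle_{\mathcal H}^2.$$

We have $u_l=t_l^{-1/2}\int\phi_l(z)k_z\,d\nu(z)$, and $\nu$ has compact support. So $u_l$ lies in the domain of these operators, and $a_iu_l=h^{-1}t_l^{-1/2}T(x_i\phi_l)$. This vector lies in the closed span of the $u_j$, and

$$\langle a_iu_l,u_j\rangle_{\mathcal H}=h^{-1}\sqrt{t_j/t_l}\,\langle x_i\phi_l,\phi_j\rangle_\nu.$$

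Parseval's identity for $a_iu_l$ and Bessel's inequality for $a_i^*u_j$ now give

$$n_l:=\sum_i\|a_iu_l\|_{\mathcal H}^2=\sum_j\frac{t_j}{t_l}w_{jl},\qquad\sum_l\frac{t_j}{t_l}w_{jl}\le n_j+q.$$

Hence $\sum_l(t_j/t_l-t_l/t_j)w_{jl}\le q$ for each $j$. Sum over the $j$ with $t_j>\tau$. The terms with $t_l>\tau$ cancel by symmetry.

(b) We first show that $n_l\ge m/8$ whenever $t_l\le\lambda^{1/2}$. Write $Eu_l=\omega p$. Since $\|u_l\|_\nu\le\lambda^{1/4}$ and $\omega\ge e^{-m}$ on $\mathbb B$, the estimates (5.1) and (5.4) give $\|p\|_{2,Q/2}\le C^m\rho^{-m/4}$. The coefficients of $p$ obey a bound of the same form. Thus, for $|\alpha|\le m/4$,

$$|\langle u_l,e_\alpha\rangle_{\mathcal H}|\le h^{|\alpha|}\sqrt{\alpha!}\;C^m\rho^{-m/4}\le(C\rho^{-1/8})^m.$$

For large $\rho$, these coefficients carry at most half of $\|u_l\|_{\mathcal H}^2=1$. Therefore $n_l\ge m/8$.

Now let $\lambda^2\le\tau\le\lambda^{1/2}$ and $\tau\rho^{-1/2}<t_l\le\tau$. By Bessel's inequality, $\sum_jw_{jl}\le h^{-2}=m/\rho$. So the indices with $t_j\le2\tau$ contribute at most $2m\rho^{-1/2}\le m/16$ to $n_l$. It follows that

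$$\sum_{t_j>2\tau}\left(\frac{t_j}{t_l}-\frac{t_l}{t_j}\right)w_{jl}\ge\frac34\cdot\frac m{16}.$$

All terms in (a) are nonnegative, and by (5.7) their sum is at most $Cm^q$. Hence at most $Cm^{q-1}$ eigenvalues lie in $(\tau\rho^{-1/2},\tau]$. Two such intervals give (b). $\square$

**Lemma 5.2.** *Let $\Psi$ be a smooth complex function on $[-1,1]^q$, and let $1\le D\le m/4$ be an integer.*

*(a) For $s\le m$, $1\le d\le m$ and every integer $n\ge1$,*

$$\|(1-P_{s+d})\Psi P_s\|_{\rm op}\le Cd^{-n}\|\Psi\|_{C^n}.$$

*(b) We have*

$$\|(1-P_0)\Psi P_0-(P_D-P_0)\Psi(P_0-P_{-D})\|_{\rm tr}\le C\|\Psi\|_{C^2}\,m^{q-1}/D.$$

*(c) If $S$ is spectral, then $[\Psi,S]$ is within $C\|\Psi\|_{C^2}m^{q-1}/D$, in trace norm, of an operator of rank at most $CDm^{q-1}$. Moreover, $\|[\Psi,S]\|_{\rm tr}\le C\|\Psi\|_{C^2}m^{q-1}$.*

*Proof.* (a) Normalize so that $\|\Psi\|_{C^n}=1$. By Jackson's theorem, $\Psi$ is uniformly within $Cd^{-n}$ of a polynomial $p$ of degree at most $d/2$. For $g\in V_s$ with $\|g\|_\nu=1$, the estimates (5.1), (5.2) and (5.6) give

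$$\|(1-P_{s+d})(pg)\|_\nu\le(\lambda\rho^{-s-d})^{1/2}\|p\,Eg\|_{\mathcal H}+C\lambda^2\le C(C/\rho)^{d/4}+C\lambda^2\le C2^{-d}.$$

(b) Normalize so that $\|\Psi\|_{C^2}=1$. The difference in question is

$$(1-P_0)\Psi P_{-D}+(1-P_D)\Psi(P_0-P_{-D}).$$

With $n=\lfloor m/2\rfloor$, insert the decompositions

$$P_{-D}=P_{-n}+\sum_{d=D}^{n-1}(P_{-d}-P_{-d-1}),\qquad1-P_D=(1-P_n)+\sum_{d=D}^{n-1}(P_{d+1}-P_d).$$

The terms with index $d$ have rank at most $Cm^{q-1}$ by Theorem 5.1, and norm at most $Cd^{-2}$ by (a). The two remaining terms have rank at most $\dim V_0\le Cm^q$ and norm at most $Cm^{-2}$. Summing proves (b).

(c) For $S=P_0$, apply (b) and its transpose to $[\Psi,P_0]=(1-P_0)\Psi P_0-P_0\Psi(1-P_0)$.

In general, the eigenvalues of $S-P_0$ on the two pieces with index $d$ are at most $\kappa\rho^{-d}$ in modulus. By (5.7), the two end pieces contribute at most $C(m^q\rho^{-n}+\lambda^5)$ to its trace norm. So $S-P_0$ is within $C2^{-D}m^{q-1}$ of $(S-P_0)(P_D-P_{-D})$ in trace norm. This proves the first assertion, and $D=1$ gives the second. $\square$

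### 5.3 Modulation

**Lemma 5.3.** *Let $S$ be spectral and $x,z\in Q/2$. Then $P_{-1}(x,x)\ge cm^q$ and $S(x,x)\le Cm^q$. Also $S(x,z)\ge cm^q$ if $|x-z|\le c/m$.*

*Proof.* Choose an odd $n$ with $cm\le n\le m/(4q^2)$, and put

$$p(u)=\prod_{i=1}^q\left(\frac{\sin(n\arcsin(u_i/2))}{nu_i/2}\right)^q,\qquad g=(\omega p)(\cdot-x).$$

Here $p$ is a polynomial of degree at most $m/4$, with $p(0)=1$ and $|p(u)|\le C(1+m|u|)^{-q}$ for $|u|\le2$. Thus $g(x)=1$ and $\|g\|_\nu^2\le Cm^{-q}$. By (5.2) and translation invariance, $\|g\|_{\mathcal H}\le\lambda^{-1/4}$.

Now (5.4) and (5.6) give $|g(x)-P_{-1}g(x)|\le1/2$. Therefore

$$P_{-1}(x,x)\ge|P_{-1}g(x)|^2/\|g\|_\nu^2\ge cm^q.$$

Since $\varphi(t)\ge1/2$ for $t>\lambda\rho$, also $S(x,x)\ge cm^q$.

If $\sum c_j^2\le1$, the function $\sum_j\sqrt{\varphi(t_j)}\,c_j\phi_j$ has $\nu$-norm at most $1$ and $\mathcal H$-norm at most $\sqrt{\kappa/\lambda}$. Hence (5.4) gives $\sum_j\varphi(t_j)|\partial^\alpha\phi_j(x)|^2\le Cm^{q+2|\alpha|}$. This bounds $S(x,x)$. It also gives $|\nabla_zS(x,z)|\le Cm^{q+1}$, which proves the last assertion. $\square$

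Fix a real smooth function $\psi$ supported in $Q/8$, with $\psi(x)=x_1$ on $Q/16$. Put $U_\xi=e^{i\xi\psi}$ and $Q_0=Q/32$.

**Lemma 5.4.** *Let $S$ be spectral, and let $B\subset Q_0$ satisfy $\nu(B)\ge\nu(Q_0)/2$. For $0<\xi\le m$,*

$$\|1_{Q/4}[U_\xi,S]1_B\|_{\rm tr}\ge c\,\xi m^{q-1},\qquad\|1_{Q/4}[\psi,S]1_B\|_{\rm tr}\ge cm^{q-1}.$$

*Proof.* Call the first trace norm $\Lambda(\xi)$. Suppose first that $m/2\le\xi\le m$. For a small constant $\eta\ge c_0$, the kernel $(U_\xi(x)-U_\xi(z))S(x,z)$ has modulus at least $cm^q$ when $z\in B$ and $x\in z+[\eta/m,2\eta/m]^q$. So the squared Hilbert–Schmidt norm is at least $cm^q$. The operator norm is at most $2$, and therefore $\Lambda(\xi)\ge cm^q$.

The identity $[U_{\xi+\xi'},S]=U_\xi[U_{\xi'},S]+[U_\xi,S]U_{\xi'}$ shows that $\Lambda$ is subadditive, because multiplication operators commute. For general $\xi$ we get $cm^q\le\Lambda(\lfloor m/\xi\rfloor\xi)\le(m/\xi)\Lambda(\xi)$. The second bound follows from the first and the identity

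$$[U_\xi,S]=i\int_0^\xi U_t[\psi,S]U_{\xi-t}\,dt. \tag{5.8}$$

$\square$

**Proposition 5.1.** *There are constants $c_*,C_*$ with the following property. If $K\ge1$ is an integer and $C_*K\le\xi\le c_*m$, then $(1-P_K)U_\xi P_{-K}$ has at least $c_*\xi m^{q-1}$ singular values that are at least $c_*$.*

*Proof.* The commutator $[U_\xi,P_0]$ is the difference of $(1-P_0)U_\xi P_0$ and its transpose. Since $P_0$ is spectral, Lemma 5.4 gives $\|(1-P_0)U_\xi P_0\|_{\rm tr}\ge c_1\xi m^{q-1}$.

We have $\|U_\xi\|_{C^2}\le C\xi^2$. Apply Lemma 5.2(b) with $D=\lceil C_1\xi\rceil$, where $C_1$ is large. This is allowed if $c_*$ is small, and it gives

$$\|(P_D-P_0)U_\xi(P_0-P_{-D})\|_{\rm tr}\ge\tfrac12c_1\xi m^{q-1}.$$

By Theorem 5.1, replacing this operator by $Y=(P_D-P_K)U_\xi(P_{-K}-P_{-D})$ costs at most $CKm^{q-1}$ in trace norm. So $\|Y\|_{\rm tr}\ge\frac14c_1\xi m^{q-1}$ if $C_*$ is large.

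Also $\|Y\|_{\rm op}\le1$ and $\operatorname{rank}Y\le C\xi m^{q-1}$. Hence at least $\frac18c_1\xi m^{q-1}$ singular values of $Y$ are at least $c_1/(8C)$. Finally, $Y$ is a compression of $(1-P_K)U_\xi P_{-K}$. $\square$

### 5.4 Proof of Theorem 3.1

Let $K$ be a large integer, to be fixed below. Until it is fixed, the constants do not depend on it. The final values of $C_0$ and $c_0$ are chosen after $K$.

Divide $Q/4$ into congruent cubes $A$ of side $r\asymp K^{-3/2}$, with centers $x_A$. The cubes $A_i$ of the theorem are the cubes $2A$. Choose smooth cutoffs with values in $[0,1]$ as follows: $\chi$ equals $1$ on $Q/8$ and is supported inside $Q/4$, and $\chi_A$ equals $1$ on $4A$ and is supported in $5A$.

**Part (a).** Apply Proposition 5.1 with $2K$ in place of $K$ and $\xi=2C_*K$, and separate real and imaginary parts. We obtain a real $v\in V_{-2K}$ with $\|v\|_\nu=1$, and $\vartheta\in\{\cos(\xi\psi)-1,\ \sin(\xi\psi)\}$, such that $G=\vartheta v$ satisfies

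$$\|(1-P_{2K})G\|_\nu\ge c_*/2.$$

Note that $\chi\vartheta=\vartheta$, $|\vartheta|\le2$ and $|\nabla\vartheta|\le CK$.

Put $w=P_{-K}(\chi v)$. Lemma 5.2(a) and (5.6) give

$$J(\chi v,w)\le CK^{-q}. \tag{5.9}$$

For $u\in\mathcal H$, they also give

$$\|(1-P_{2K})(\chi u)\|_\nu\le CK^{-1}\|u\|_\nu+\|u-P_Ku\|_\nu\le CK^{-1}J(0,u).$$

Consequently,

$$\|\chi u-G\|_\nu\ge c-CK^{-1}J(0,u),\qquad u\in\mathcal H. \tag{5.10}$$

Define

$$F_A=(1-\chi_A)(\vartheta-\vartheta(x_A))\chi v.$$

These functions do not depend on the rule or the labels, and $F_A=0$ on $4A$.

Given $\mathcal A$ and $y$, write $\mathcal DF=\mathcal A(y+F)-\mathcal Ay$. By (2.3) with $g=0$, we have $J(0,\mathcal DF)\le(\kappa+1)\|F\|_\nu$. So for large $K$, (5.10) with $u=\mathcal DG$ yields

$$\|\mathcal DG-G\|_{\nu,Q/4}\ge c. \tag{5.11}$$

On the other hand,

$$G-F_A=\vartheta(x_A)\chi v+\chi_A(\vartheta-\vartheta(x_A))\chi v.$$

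Use (2.3) for the labels $y+G$ and $y+F_A$, with $g=\vartheta(x_A)w$. By (5.9),

$$\|(\mathcal DG-G)-(\mathcal DF_A-F_A)\|_\nu\le C\left(K^{-q}+Kr\|v\|_{\nu,5A}\right).$$

Restrict this to $A$, where $F_A=0$, and take the $\ell^2$ norm over the cubes. The cubes $5A$ have bounded overlap, so (5.11) gives

$$c\le\Big(\sum_A\|\mathcal DF_A\|_{\nu,A}^2\Big)^{1/2}+C\left(K^{-q}r^{-q/2}+Kr\right).$$

The last term is $O(K^{-1/4})$. Fixing $K$ large, we obtain

$$\sum_A\|\mathcal DF_A\|_{\nu,A}^2\ge c. \tag{5.12}$$

Since $\|\mathcal DF_A\|_{\mathcal H}\le C\lambda^{-1/2}$, the inequality (5.5) turns (5.12) into (3.2). The derivative bounds on $F_A$ follow from (5.4), applied to $v$ on $Q/2$.

**Part (b).** Let $\Gamma=1_{Q/4}[\psi,S]$. By Lemma 5.2(c) with a large fixed $D$, there is an orthogonal projection $R$ in $L^2(\nu|_{Q/4})$, of rank at most $Cm^{q-1}$, such that $\|(1-R)\Gamma\|_{\rm tr}$ is at most half of the second lower bound in Lemma 5.4. Write $\Gamma_z=R\,\Gamma(\cdot,z)$. For every $B$ as in that lemma,

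$$\int_B\|\Gamma_z\|_\nu^2\,d\nu(z)=\|R\Gamma1_B\|_{\rm HS}^2\ge\frac{\|R\Gamma1_B\|_{\rm tr}^2}{\operatorname{rank}R}\ge cm^{q-1}.$$

Hence $\|\Gamma_z\|_\nu^2\ge cm^{q-1}$ on at least half of $Q_0$, as measured by $\nu$.

If $u$ is a uniformly random unit vector in the range of $R$, then $\mathbb E|\langle u,\Gamma_z\rangle_\nu|\ge c\|\Gamma_z\|_\nu/\sqrt{\operatorname{rank}R}$. So for some such $u$, the function $Z=S(\psi u)-\psi Su$, which represents $\Gamma^*u$, satisfies $\int_{Q_0}|Z|\,d\nu\ge c$. By (5.4), $\|\partial^\alpha Z\|_{2,Q/2}\le Cm^{|\alpha|}$.

Take a grid of cubes $I$ of side $\eta/m$, where $\eta\ge c_0$, with centers $x_I$. Let $\theta_I\ge0$ be a smooth partition of unity consisting of rescaled translates of one function, with $\theta_I$ supported in $2I$. Put

$$F_0=\sum_{2I\cap Q_0\ne\emptyset}\operatorname{sign}(Z(x_I))\,\theta_I.$$

By (5.3),

$$\int F_0Z\,d\nu\ge\int_{Q_0}|Z|\,d\nu-2\sum_I\nu(2I)\operatorname{osc}_{2I}Z\ge c-C\eta.$$

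Fix $\eta$ small. Then $\|[\psi,S]F_0\|_{\nu,Q/4}\ge c$ and $\|\partial^\alpha F_0\|_\infty\le Cm^{|\alpha|}$.

Put $\psi_A=\psi-\psi(x_A)$ and $F_A=(1-\chi_A)\psi_AF_0$. Then

$$[\psi,S]F_0=\psi_ASF_0-S(\chi_A\psi_AF_0)-SF_A.$$

Restrict to $A$ and take the $\ell^2$ norm over the cubes. The first two terms contribute at most $Cr$. So (5.12) holds if $K$ was chosen large enough, and we finish as in (a). $\square$

**Remark 5.1.** The functions constructed in (a) for $\nu$ also work for every $(c_0/m)$-spread design $\nu'$ such that

$$\tfrac12\|g\|_\nu\le\|g\|_{\nu'}\le2\|g\|_\nu,\qquad g\in\Pi_{9m}. \tag{5.13}$$

Indeed, by (5.1), the quantities $J(0,u)$ for the two designs are comparable. Suppose $J(0,u)\le C$. Approximate $\chi$ and $\vartheta$ by polynomials of degree at most $m$, and replace $u,v,w$ by $Eu,Ev,Ew$. This puts each of $\chi v-w$ and $\chi u-G$ within $CK/m$, in both norms, of an element of $\Pi_{9m}$. Hence (5.9) and (5.11) hold for $\nu'$, with other constants, once $m\ge K^{q+1}$. The rest of the proof is unchanged. We take $K$ and $C_0$ large enough to cover this case as well.

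### 5.5 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $\xi=\eta/r$, where $\eta\le c_*$ is a small constant. For $1/m\le r\le\eta/C_*$, Proposition 5.1 applies with $K=1$.

By (2.3) and (5.6), the operators $(S-1)P_{-1}$ and $(1-P_1)S$ have norm at most $\kappa\rho^{-1/2}$. So $(1-P_1)[U_\xi,S]P_{-1}$ differs from $(1-P_1)U_\xi P_{-1}$ by at most $2\kappa\rho^{-1/2}$ in norm. It follows that $[U_\xi,S]$ has at least $c_*\xi m^{q-1}$ singular values that are at least $c_*/2$.

Partition $\mathbb R^q$ into cubes of side $r$. If $I$ and $I'$ touch or coincide, then

$$1_I[U_\xi,S]1_{I'}=1_I[U_\xi-U_\xi(x_I),S]1_{I'}$$

has norm at most $C\xi r$. Grouping these blocks by the $3^q$ relative positions of $I$ and $I'$, we see that their sum has norm at most $C\eta\le c_*/4$. The rest of $[U_\xi,S]$ therefore has squared Hilbert–Schmidt norm at least $c\xi m^{q-1}$. Its kernel is bounded by $2|S(x,z)|$ and vanishes for $|x-z|<r$. This proves the lower bound.

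For a spectral rule, Lemma 5.2(c) and (5.8), with a coordinate $x_l$ in place of $\psi$, give

$$\iint|e^{itx_l}-e^{itz_l}|^2S(x,z)^2\,d\nu\,d\nu\le2\|[e^{itx_l},S]\|_{\rm tr}\le Ctm^{q-1}.$$

Average over $t\in[0,1/r]$ and sum over $l$. The resulting weight is at least $c$ when $|x-z|\ge r$, which gives the upper bound. Finally, the full integral equals $\sum_j\varphi(t_j)^2$. It is at most $Cm^q$ by (5.7), and at least $cm^q$ by Lemma 5.3. $\square$

*Proof of Theorem 3.3.* Let $A'$ be the support of $y$. Choose a unit vector $\theta$ with $\theta\cdot(x-z)\ge d$ for $x\in A$, $z\in A'$. Put

$$s=(\log(4/\lambda))^{-1/2}\le1,\qquad W(x)=e^{s\theta\cdot x/h},\qquad T'=WTW^{-1}.$$

If $\zeta$ is a standard normal vector, the kernel of $T'$ is $e^{s^2/2}\,\mathbb E[e^{-is\theta\cdot\zeta}e^{i\zeta\cdot(x-z)/h}]$. So for real $g\in L^2(\nu)$,

$$\langle T'g,g\rangle_\nu=e^{s^2/2}\,\mathbb E\left[\cos(s\theta\cdot\zeta)\Big|\int g(x)e^{i\zeta\cdot x/h}\,d\nu(x)\Big|^2\right].$$

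The cosine is negative with probability at most $\exp(-\pi^2/(8s^2))\le\lambda/4$. Hence $\langle(T'+\lambda)g,g\rangle_\nu\ge\frac\lambda2\|g\|_\nu^2$, and $\|\lambda(T'+\lambda)^{-1}\|_{\rm op}\le2$.

Ridge regression acts on $L^2(\nu)$ as $1-\lambda(T+\lambda)^{-1}$. Therefore

$$1_A\mathcal A1_{A'}=-1_AW^{-1}\lambda(T'+\lambda)^{-1}W1_{A'},$$

and this operator has norm at most $2e^{-sd/h}$. $\square$

### 5.6 Proof of Theorem 3.4

Let $\lambda_0=\exp(-C_0/h^2)$, whose effective degree is $m_0\asymp h^{-2}$. Let $\lambda_*$ be the penalty with effective degree $m_*$. The assumption on $h$ gives $\rho_*=m_*h^2\to\infty$. So for large $M$ we have $\lambda_*<\lambda_0$, and (3.1) holds for every $\lambda\in[\lambda_*,\lambda_0]$.

**The lower bound in (a) and (b).** We distinguish three cases.

*Case 1: $\lambda>\lambda_0$.* Divide $A_1$ into $n$ congruent cubes, where $2\dim\Pi_{8m_0}\le n\le Cm_0^q$. On each of them, place a rescaled copy of a fixed bump, with height $\pm a$, where $a=cm_0^{-\beta}$. The sum $F$ has $\|F\|_{C^\beta}\le1$. Averaging over the signs shows that, for some choice of them, the distance from $F$ to $\Pi_{8m_0}$ in $L^2(A_1)$ is at least $ca$.

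By (2.3), the function $u=\mathcal A(F+\epsilon)-\mathcal A\epsilon$ has $\|u\|_{\mathcal H}\le\kappa a\lambda_0^{-1/2}$. By (5.1) for $\lambda_0$, it lies within $Ca\lambda_0^{5/2}$ of $\Pi_{8m_0}$. Thus $\|u-F\|_{2,A_1}\ge ca$. Both $0$ and $F$ belong to $\mathcal F_1$, so the triangle inequality gives $\mathcal R\ge ch^{2\beta}$.

*Case 2: $\lambda_*\le\lambda\le\lambda_0$.* Take the $F_i$ from the appropriate part of Theorem 3.1, and let $a=cm^{-\gamma}$. By interpolation, $aF_i\in\mathcal F_i$. The map $y\mapsto a^{-1}\mathcal A(ay)$ is again a training rule, so (3.2) gives

$$\sum_i\|\mathcal A(aF_i+\epsilon)-\mathcal A\epsilon\|_{2,A_i}^2\ge ca^2.$$

The targets $0$ and $aF_i$ both vanish on $A_i$. Hence $\mathcal R\ge cm^{-\gamma}\ge cm_*^{-\gamma}$.

*Case 3: $\lambda<\lambda_*$.* Take $F=0$, and use the spaces $V_s$ associated with $\lambda_*$. The Gaussian vectors $g=P_{-1}\epsilon$ and $\epsilon-g$ are independent. By Lemma 5.3 and (5.7),

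$$\mathbb E\|\mathcal A(\epsilon-g)+g\|_{2,A_1}^2\ge\frac1M\int_{A_1}P_{-1}(x,x)\,dx\ge\frac{cm_*^q}M,\qquad\mathbb E\|g\|_\nu^2\le\frac{Cm_*^q}M.$$

Put $u=\mathcal A\epsilon-\mathcal A(\epsilon-g)-g$. By (2.3), $\|u\|_\nu\le\kappa\sqrt{\lambda_*}\|g\|_{\mathcal H}$ and $\|u\|_{\mathcal H}\le(\kappa+1)\|g\|_{\mathcal H}$. So (5.4) and (5.6) give $\|u\|_{2,Q/2}\le C\rho_*^{-1/2}\|g\|_\nu$. For large $M$, we conclude that $\mathcal R\ge c(m_*^q/M)^{1/2}=cm_*^{-\gamma}$.

**The upper bound in (a) and (b).** After multiplication by a cutoff equal to $1$ on $\mathbb B$, we may assume that $F_{\rm s}$ has fixed compact support. Fix a Schwartz kernel whose Fourier multiplier is supported in $\mathbb B$ and equals $1$ near $0$. Let $F^{(n)}$ be the convolution of $F$ with this kernel, dilated to bandwidth $n$. Let $S$ denote ridge regression.

We use the following observation, with $(\lambda',m')$ equal to $(\lambda_*,m_*)$ or $(\lambda_0,m_0)$. If $\lambda\ge\lambda'$, then (2.3) and (5.4) for $\lambda'$ give, for all $g\in\mathcal H$ and $x\in Q/2$,

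$$\|SF-g\|_{2,Q/2}\le CJ(F,g),\qquad\mathbb E|S\epsilon(x)|^2=\frac{\|S(x,\cdot)\|_\nu^2}M\le\frac{C(m')^q}M. \tag{5.14}$$

First take $\lambda=\lambda_*$ and $m=m_*$. The difference $F-F^{(m/20)}$ has norm at most $Cm^{-\gamma}$ both in $L^2(Q)$ and in $L^2(\nu)$. For Hölder functions this follows from the usual uniform estimate. For $F_{\rm r}\in H^\gamma$, use the rapid decay of the convolution kernel outside $Q$. On $Q$, use the rescaled Sobolev embedding

$$\|G\|_{\nu,Q}\le C\left(\|G\|_2+m^{-\gamma}\|G\|_{H^\gamma}\right).$$

The entire function $F^{(m/20)}/\omega$ is bounded by $C\exp(m/10+2m/\rho_*)$ on the complex ball of radius $2$. So its Taylor polynomial $p$ of degree $\lfloor m/4\rfloor$ approximates it on $\mathbb B$ within $Ce^{-cm}$. By (5.2), $g=\omega p$ has $\|g\|_{\mathcal H}\le\lambda^{-1/4}$. Hence $J(F,g)\le Cm^{-\gamma}$, and (5.14) gives $\mathcal R\le Cm_*^{-\gamma}$.

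Next suppose that the first term in (3.4) is the smaller one, so that $h\le M^{-c}$. Let $d$ be a quarter of the side of $A_i$. Choose $\lambda$ by

$$h\sqrt{\log(4/\lambda)}=d/\log M.$$

Then $\lambda\ge\lambda_0$, and both are smaller than any fixed power of $1/M$.

Split $F_{\rm r}$ into $2q$ pieces, each separated from $\frac32A_i$ by a slab of thickness $d$. Theorem 3.3 and (5.4) give $\|SF_{\rm r}\|_{2,A_i}\le C/M$.

For the smooth part, take $g=F_{\rm s}^{(n)}$ with $n=d/(h^2\log M)$. Then $\|F_{\rm s}-g\|_\infty\le Cn^{-\beta}$, and (2.1) gives $\lambda\|g\|_{\mathcal H}^2\le Ch^{-q}\lambda^{1/2}$. Finally, $m_0^q/M\le Ch^{4\beta}$ by the assumption on $h$. So (5.14) gives $\mathcal R\le C(h^2\log M)^\beta$.

**Part (c).** Let $d\mu^*=f\,dx$. Cubes form a Vapnik–Chervonenkis class, so $\sup_I|\nu(I)-\mu^*(I)|=O(M^{-1/2})$ in probability. Since $\gamma>q/2$, this is $o(m_*^{-q})$. Hence $\nu$ is $(c_0/m_*)$-spread with probability tending to one. The targets in Cases 1 and 3 do not depend on the points, so those cases carry over.

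In Case 2, we construct the $F_i$ from $\mu^*$ and use Remark 5.1. We must check (5.13). By [15, Theorem 1], the empirical and population norms on an $n$-dimensional space agree within a factor of $2$, except with probability at most $2n\exp(-cM/B)$, where

$$B=\sup_g\|g\|_{\infty,\Omega}^2/\|g\|_{\mu^*}^2.$$

For polynomials of degree $O(m)$ on a convex body, Markov's inequality gives $B\le C(\Omega)m^{2q}$. The same bound holds for $\Pi_{9m}$, because on $\mathbb B$ the weight $\omega$ is within a factor of $2$ of its Taylor polynomial of degree $2\lceil m\rceil$. Since $m^{2q}\le M^{2q/(2\gamma+q)}=o(M/\log M)$, the condition (5.13) holds with probability tending to one. This proves (3.3).

It remains to estimate the witness function. We have $\mathbb E\widehat F(x)=\sigma_nG(x/h)$, where $G(u)=(F1_\Omega)(hu)$. Split $F1_\Omega$ by a smooth cutoff supported in $2A_i$ and equal to $1$ on $\frac32A_i$. The first piece is bounded in $C^\beta$. The second is bounded and vanishes on $\frac32A_i$. So (2.2) bounds the bias on $A_i$ by $C(h)n^{-\beta}$. The variance is at most

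$$\frac{C(h)}M\int\Phi_n(x/h,z)^2\,dz\le C(h)\frac{n^q}M.$$

The choice $n\asymp M^{1/(2\beta+q)}$ completes the proof. $\square$
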